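# Lower Bounds for the Hypotour Relaxation of the Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multistar inequalities for the capacitated vehicle routing problem have a compact linear lift and a polynomial separation routine. We prove sharp limits on corresponding results for the hypotour inequalities. For $n$ customers with unit demands, any fixed capacity $C\ge3$ and $n/C$ vehicles, the smallest linear or semidefinite lift of the hypotour relaxation has size $2^{\Theta(n^2)}$, although the convex hull of the solutions has a lift of size $2^{O(n)}$. The separation problem is $\Sigma_2^p$-complete. Both lower bounds persist if violations up to any constant less than one are tolerated, while the subtour elimination constraints already limit the violation to one. The bound for lifts uses a recent rank theorem of Pelleriti and Pokutta.

## 1 Introduction

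Branch and Cut codes for the symmetric capacitated vehicle routing problem (CVRP) rely on classes of valid inequalities which are expected to be easier to handle than the problem itself. Blasum and Hochstättler [BH02] confirmed this expectation for the multistar inequalities. They separate them by a minimum cut computation and obtain a linear program of size $O(n^2)$ which projects onto the multistar relaxation. For the hypotour inequalities of Augerat, which are also used in [ABB+95, LLE04], they give an enumerative heuristic. Its bottleneck is the search for a *completing set* of small weight, which sometimes has to be aborted. We ask how close one can get for hypotours to what is known for multistars.

Separation is NP-hard for rounded capacity constraints [Dia17] and for combs [FD26]. Lodi, Ralphs and Woeginger [LRW14] proved $\Sigma_2^p$-completeness for capacity constraints with general demands and a bin packing right hand side. Grüne and Wulf [GW25] did the same for the problem of meeting all Hamiltonian cycles of a graph with few edges. The latter resembles the search for a completing set, but its edge weights need not form a feasible point of a relaxation.

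For the Traveling Salesman Problem, Rothvoß [Rot17] showed that linear lifts have size $2^{\Omega(n)}$. Pelleriti and Pokutta [PP26] obtained this bound for approximate semidefinite formulations. Dynamic programming shows that the exponent cannot be improved for the convex hull of the tours.

In this paper we show that the hypotour relaxation is far more complex than the convex hull it approximates. Already for unit demands and capacity three its lifts have size $2^{\Omega(n^2)}$. Up to the constant in the exponent, nothing is better than listing all completing sets. To our knowledge no bound with a superlinear exponent was known for a class of routing inequalities.

Section 3 contains the main construction. It realizes a weighted covering problem, which may have $\Theta(n^2)$ elements, as a fractional point on $n$ customers. The point satisfies all capacity and multistar inequalities, and it violates a hypotour inequality exactly if there is a cover of weight less than one. In Section 4 we apply this to a covering problem derived from an expander code and obtain the bound for lifts by means of the rank theorem of [PP26]. In Section 5 we prove that even almost maximally violated hypotour inequalities are $\Sigma_2^p$-hard to detect.

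## 2 Basic Definitions

We follow the notation of [BH02]. The graph $(V,E)$ is complete, and $V$ consists of a depot $v_0$ and a set $V_0$ of $n$ customers. We write $\gamma(S)$ for the edges inside $S$, $\delta(S)$ for those leaving $S$, and $(S:T)$ for those between $S$ and $T$.

Throughout, **all demands are one, the capacity $C\ge 3$ is fixed and divides $n$, and there are $k=n/C$ vehicles.** A *route* is a path on $C$ customers. The feasible solutions, or *$k$-tours*, are the partitions of $V_0$ into routes. The incidence vector $\chi(P)$ of a path includes the two edges joining its ends to the depot. All points considered satisfy

$$x(\delta(v))=2\quad(v\in V_0),\qquad x(\delta(v_0))=2k,\qquad x\ge0,\qquad x_e\le1\quad(e\in\gamma(V_0)).\tag{1}$$

In particular the values on the depot edges are affine functions of the other values.

Let $\emptyset\ne L\subseteq V_0$ and let $E_L$ be one of the sets

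$$\gamma(L),\qquad\gamma(L\setminus\{v_1\})\cup\{e_1\},\qquad\gamma(L\setminus\{v_1,v_2\})\cup\{e_1,e_2\},\tag{2}$$

where $e_i\in\gamma(L)$ is incident with $v_i$. A set $F\subseteq E$ is *completing* if every $k$-tour with $x(E_L)=|L|-1$ uses an edge of $F$. It yields the *hypotour inequality* with *central set* $L$,

$$x(E_L)-x(F)\le|L|-2.\tag{3}$$

These are the inequalities of [BH02, Section 5.1]. By $CVRP_H(\theta)$ we denote the set of points satisfying (1) which violate none of them by more than $\theta$. The *hypotour relaxation* is $CVRP_H(0)$.

We also need the *capacity constraints*

$$x(\delta(S))\ge2\lceil|S|/C\rceil\qquad(S\subseteq V_0)\tag{4}$$

and the *pathbin inequalities* [BH02, Section 4]. The latter have the form

$$x(\delta(H))+\sum_i x(\delta(T_i))\ge2\rho .\tag{5}$$

We use only that $\rho$ is an integer, that $H\subseteq V_0$, that the $T_i\subseteq V_0$ are disjoint sets of at most $C$ nodes, and that (5) is valid for every number of vehicles.

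The *set partitioning relaxation* consists of the points $\sum_P\lambda_P\chi(P)$, where $P$ ranges over the routes, $\lambda\ge0$, and $\sum_{P\ni v}\lambda_P=1$ for all customers $v$. It is known to imply the multistar inequalities [LS06]. The same holds for their setbased generalization from [BH02].

**Lemma 2.1.** *Let $S_0,\dots,S_t\subseteq V_0$ be disjoint. Every point of the set partitioning relaxation satisfies*

$$\frac C2\,x(\delta(S_0))\ge|S_0|+\sum_{i=1}^t|S_i|\bigl(2+x(S_0:S_i)-x(\delta(S_i))\bigr).$$

*Proof.* Let $q_P$ be the number of maximal subpaths of $P$ inside $S_0$. For $v\in S_0$ we have $\sum_{P\ni v}\lambda_Pq_P\ge1$.

Now let $v\in S_i$ with $i\ge1$ and follow a route from $v$ in both directions. On first leaving $S_i$ we either enter $S_0$ or use an edge of $\delta(S_i)\setminus(S_0:S_i)$. The two directions give different subpaths or edges. Hence $\sum_{P\ni v}\lambda_Pq_P\ge2+x(S_0:S_i)-x(\delta(S_i))$.

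Sum these bounds over all $v\in S_0\cup\dots\cup S_t$. Each route is counted at most $C$ times, and $\sum_P\lambda_Pq_P=x(\delta(S_0))/2$. □

Let $CVRP_B$ be the set partitioning relaxation strengthened by (4). Let $CVRP_*$ be obtained from $CVRP_B$ by adding all inequalities (3) and (5).

A *lift* of a convex set $Q$ represents $Q$ as an affine image of a set given by linear equations and either $s$ linear inequalities or one linear matrix inequality of order $s$. Its *size* is $s$. Linear lifts are the diagonal case of semidefinite ones.

## 3 From Covers to Completing Sets

### 3.1 Formulation

We will store the elements of a covering problem in edges, while nodes are spent only on addressing them. To this end the elements are arranged in tables. Circuits consist of AND gates with two inputs, and negations are free.

**Definition 3.1.** A *table system* consists of disjoint *tables* $A_j\times B_j$, whose union is denoted by $W$, and a circuit with one output for each row $a\in A_j$ and each column $b\in B_j$. For every input $\sigma$ and every table, either none of its outputs is true, or exactly one row and one column are true. In the second case the corresponding cell is *selected*. We require that the set $W(\sigma)$ of selected cells is never empty, and that for each $e\in W$ an input $\sigma_e$ with $e\in W(\sigma_e)$ is given.

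The *size* of the system is the number of inputs, gates and outputs. A *cover* is a set $U\subseteq W$ meeting every $W(\sigma)$.

Nonnegative weights $w$ on the cells and $\nu$ on the input vectors are called *admissible* if one of the following holds:

- (a) $\nu_\sigma\ge w(W(\sigma))$ for all $\sigma$;
- (b) each gate depends on at most four input bits, and $\nu_\sigma\ge1$ for all $\sigma$ with at most four ones.

**Theorem 3.2.** *Given a table system of size $s$ and an integer $R\ge2C+2$, there is $n_0=O(Rs)$ with the following property. For every multiple $n\ge n_0$ of $C$ there are a central set $L$, a set $E_L$ of the third type in (2), and sets $F(U)\subseteq E$ for $U\subseteq W$, such that*

1. *$F(U)$ is completing whenever $U$ is a cover.*

*Moreover, for all admissible weights with $2+w(W)+\sum_\sigma\nu_\sigma\le R$ there is a point $x$ such that*

2. *$x(E_L)=|L|-1$ and $x(F(U))=w(U)$ for all $U\subseteq W$,*
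3. *$x\in CVRP_B$,*
4. *$x\in CVRP_*$ if every cover has weight at least one.*

*For rational weights, $x$ can be computed in time polynomial in $n$ and the encoding length of the system and the nonzero weights.*

The proof occupies the remainder of this section.

### 3.2 The graph

We construct a graph $G_0$ on the customers. A *heavy node* is one end of a path on $C-1$ nodes, its *tail*. The other nodes of the tail have no further neighbors. Nodes in no tail are *light*. In a partition of $G_0$ into routes, a tail is extended by exactly one neighbor of its heavy node, and we say that the heavy node *takes* this neighbor.

A *block* is a path on $C$ light nodes all of whose outside neighbors are heavy. A block is either a route, or it is *open*, meaning that all its nodes are taken by heavy nodes. A *link* between two light nodes is a new heavy node adjacent to both.

**Variables.** We adapt the truth setting ring from the reduction to three-dimensional matching [GJ79]. For a variable $\xi$ with $t\ge1$ occurrences take blocks $P_1^0,P_1^1,\dots,P_t^0,P_t^1$. Put $C-2$ links between $P_i^0$ and $P_i^1$ and one link between $P_i^1$ and $P_{i+1}^0$, with indices modulo $t$ and no block node used twice. One node $p_i^\beta$ of each block $P_i^\beta$ remains.

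Suppose that the $i$-th occurrence is the literal which is true for $\xi=\beta$. Add a light node $s$ linked to $p_i^\beta$ and a heavy node $g$ adjacent to $p_i^{1-\beta}$. These are the *terminals* of the occurrence. Only terminals will have neighbors outside the ring.

Of two linked blocks exactly one is open. Thus the ring has two states, and we write $\xi=\beta$ if the blocks $P_i^\beta$ are open. The terminals of a false literal are served inside the ring. Those of a true literal are *exposed*, i.e. they must use an edge leaving the ring. The ring is connected, and each of its edges is used in at least one of the two states.

**Gates.** To express that exactly one of several literals is true, use a new occurrence of each. Join a new heavy node to their light terminals and a new light node to their heavy terminals. The new nodes and the exposed terminals can be served if and only if exactly one literal is true.

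An AND gate with input literals $\alpha,\beta$ is represented by variables $\xi_{00},\xi_{01},\xi_{10},\xi_{11}$ and three such conditions, on the sets

$$\{\xi_{00},\xi_{01},\xi_{10},\xi_{11}\},\qquad\{\neg\alpha,\xi_{10},\xi_{11}\},\qquad\{\neg\beta,\xi_{01},\xi_{11}\}.$$

The unique solution has $\xi_{11}=\alpha\wedge\beta$, and the other three variables are affine functions of $\alpha,\beta,\xi_{11}$.

**Modules.** A *module* contains a copy of the circuit and two further variables, the *mode* $\mu$ and the *idle bit* $\iota$. We may assume that each input is used. Every output is replaced by its conjunction with $\neg\iota$, so that no cell is selected if $\iota=1$.

For table $j$ take terminals $(s_a,g_a)$ of each row output, $(s_b,g_b)$ of each column output and $(s_j,g_j)$ of the literal $\neg\mu$. Add a light node $s'_j$, a heavy node $g'_j$ and, for all $a\in A_j$ and $b\in B_j$, the edges

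$$s_ag_b,\qquad s_ag_j,\quad s_jg_b,\quad s_jg_j,\qquad s'_jg_a,\quad s_bg'_j,\quad s'_jg'_j .$$

We call $s_ag_b$ the *cell edge* of $(a,b)$.

Finally take terminals $(s_\mu,g_\mu)$ of $\mu$ and $(s_\iota,g_\iota)$ of $\iota$, a path $Z=(z_1,\dots,z_C)$ of new light nodes, and the edges

$$g_\mu z_1,\qquad s_\mu z_C,\qquad s_\iota z_{C-1},\qquad g_\iota z_C .$$

No partition into routes has $\mu=\iota=1$, since then $g_\iota$ takes $z_C$ and $s_\mu$ cannot be served.

The graph $G_0$ consists of $R$ modules, the condition that exactly one of their modes is true, and one or more isolated blocks which bring the number of customers to $n$. Let $L$ be the node set of an isolated block, with end nodes $v_1,v_2$ and end edges $e_1,e_2$. Let $F(U)$ consist of the edges of $\gamma(V_0)$ outside $G_0$ and the cell edges of $U$ in all modules.

*Proof of Theorem 3.2, part 1.* A $k$-tour avoiding $F(U)$ partitions $G_0$ into routes. In some module $\mu=1$ and hence $\iota=0$. Let $\sigma$ be the input in this module, and let $(a,b)\in U\cap W(\sigma)$ belong to table $j$. The terminal $s_a$ is exposed, while $g_j$ and all $g_{b'}$ with $b'\neq b$ are served inside their rings. So the edge $s_ag_b\in F(U)$ is used, a contradiction. □

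### 3.3 Basic solutions

We describe *states* of a module by incidence vectors on its edges. The two edges joining it to the condition on the modes are counted as part of the module.

- In $y^{\rm off}(\sigma)$ we have $\mu=\iota=0$, the input is $\sigma$, and $Z$ is a route. A table with selected cell $(a,b)$ uses $s_ag_j$, $s_jg_b$, $s'_jg_a$ and $s_bg'_j$. Any other table uses $s_jg_j$ and $s'_jg'_j$.
- For $e=(a,b)$ in table $j$ let $\Delta_e$ be the vector which replaces $s_ag_j,s_jg_b$ by $s_ag_b,s_jg_j$. If $e\in W(\sigma)$, then $y^{\rm off}(\sigma)+\Delta_e$ is a state.
- In $y^{\rm idle}$ we have $\mu=0$, $\iota=1$ and input zero. Every table uses $s_jg_j$ and $s'_jg'_j$. The path $(z_1,\dots,z_{C-1},s_\iota)$ is a route, and $g_\iota$ takes $z_C$.

These are the *passive* states. Note that $y^{\rm off}(\sigma)$ is an affine function of the input bits and gate values of the given circuit.

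Let $\Delta$ be the vector which changes the ring of $\mu$ from 0 to 1, deletes $z_1z_2$ and all edges $s_jg_j$, and inserts $g_\mu z_1$, $s_\mu z_C$ and the two edges to the condition on the modes. The *active* states are

$$y^{\rm on}(\sigma):=y^{\rm off}(\sigma)+\sum_{e\in W(\sigma)}\Delta_e+\Delta,\qquad y^{\rm bad}:=y^{\rm idle}+\Delta.\tag{6}$$

In both, $g_\mu$ takes $z_1$. In $y^{\rm on}(\sigma)$ the rest of $Z$ lies in the route $(z_2,\dots,z_C,s_\mu)$. In $y^{\rm bad}$ it lies in the paths

$$P^+=(\text{tail of }g_\iota,\ z_C,\ s_\mu),\qquad P^-=(z_2,\dots,z_{C-1},s_\iota),$$

which have $C+1$ and $C-1$ nodes.

A *configuration* gives one module an active state and all others passive states. It partitions $V_0$ into $k$ paths, all of which are routes with the possible exception of $P^+$ and $P^-$. Hence it is a $k$-tour unless it contains $y^{\rm bad}$.

Increase one of the $\nu_\sigma$ so that $2+w(W)+\sum_\sigma\nu_\sigma=R$. Choose a module uniformly at random and give it the state $y^{\rm bad}$. Give each of the others the state $y^{\rm idle}$, $y^{\rm off}(\sigma_e)+\Delta_e$ or $y^{\rm off}(\sigma)$ with probabilities proportional to $1$, $w_e$ and $\nu_\sigma$. We define $x$ as the expectation of this configuration. On every module it equals

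$$\frac1R\Bigl(y^{\rm bad}+y^{\rm idle}+\sum_{e\in W}w_e\bigl(y^{\rm off}(\sigma_e)+\Delta_e\bigr)+\sum_\sigma\nu_\sigma\,y^{\rm off}(\sigma)\Bigr).\tag{7}$$

This can be evaluated within the claimed time. Each of the $R$ cell edges of $e$ has value $w_e/R$, and the block $L$ is always a route. This proves part 2.

### 3.4 Set partitioning and capacity constraints

*Proof of Theorem 3.2, part 3.* The point $x$ is a nonnegative combination of paths covering each customer with total weight one. In each module $P^+$ and $P^-$ have weight $1/R$, and $Z$ has weight $1-2/R\ge1/R$. The identity

$$\chi(P^+)+\chi(P^-)+\chi(Z)=\chi(z_2,\dots,z_C,s_\mu)+\chi(z_1,\dots,z_{C-1},s_\iota)+\chi(\text{tail of }g_\iota,z_C)$$

therefore allows us to eliminate $P^+$ and $P^-$. So $x$ lies in the set partitioning relaxation.

Fix $S\subseteq V_0$ and put $f(x):=\frac C2x(\delta(S))-|S|$. Inequality (4) reads $f(x)\ge f_0$, where $f_0:=C\lceil|S|/C\rceil-|S|\le C-1$. On a configuration, $f$ is the sum of $C-|P|$ over the maximal subpaths $P$ inside $S$. This sum is congruent to $f_0$ modulo $C$, and its only possible negative term is $-1$, for $P=P^+$.

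If no configuration violates (4), neither does $x$. Otherwise consider a violating configuration, with $y^{\rm bad}$ in module $i$. It has $f=-1$. Thus $S$ contains $P^+$ and avoids $P^-$, and no edge of the configuration between two customers lies in $\delta(S)$. In particular, in module $i$,

$$g_\iota,z_C,s_\mu\in S,\qquad z_2,\dots,z_{C-1},s_\iota\notin S,\qquad z_1\in S\iff g_\mu\in S .$$

Now take any configuration with $\mu=\iota=0$ in module $i$. We find three different contributions to $f$.

- The subpath $(z_C)$ of $Z$ contributes $C-1$.
- The ring of $\iota$ is connected, and $S$ separates $g_\iota$ from $s_\iota$. So it has an edge in $\delta(S)$. This edge is not used for $\iota=1$, hence it is used for $\iota=0$, and its route contributes at least one.
- If $z_1\in S$, the subpath $(z_1)$ contributes $C-1\ge1$. Otherwise $S$ separates $s_\mu$ from $g_\mu$, and the preceding argument applies to the ring of $\mu$.

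These contributions add up to at least $C+1$, and they occur with probability $1-2/R$. Since $R\ge 2C+2$,

$$f(x)\ge(1-2/R)(C+1)-1\ge C-1\ge f_0. \qquad\square$$

### 3.5 Hypotour and pathbin inequalities

The next lemma treats all central and completing sets at once.

**Lemma 3.3.** *Let $h$ be an affine function which is integral and at least $-1$ on all configurations, and nonnegative on all $k$-tours. If every cover has weight at least one, then $h(x)\ge0$.*

*Proof.* On configurations we can write $h=\kappa+\sum_ih_i$, where $h_i$ is an affine function of the state of module $i$ whose minimum over the passive states is zero. Exactly one mode $\mu_i$ equals one. Replacing $h_i$ by $h_i+\kappa\mu_i$ we may thus assume $\kappa=0$.

By comparing configurations which differ only in module $i$ we see that $h_i$ is integral on passive states. By putting all other modules into minimizing passive states we see that $h_i(y^{\rm on}(\sigma))\ge0$ and that $h_i(y^{\rm bad})$ is an integer not less than $-1$.

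By (7) it suffices to prove

$$h_i(y^{\rm bad})+h_i(y^{\rm idle})+\sum_ew_e\,h_i\bigl(y^{\rm off}(\sigma_e)+\Delta_e\bigr)+\sum_\sigma\nu_\sigma\,h_i\bigl(y^{\rm off}(\sigma)\bigr)\ge0.\tag{8}$$

Only the first term can be negative, so we may assume $h_i(y^{\rm bad})=-1$ and $h_i(y^{\rm idle})=0$. Let $h'$ be the linear part of $h_i$. Then $h'(\Delta)=-1$, and (6) yields

$$h_i\bigl(y^{\rm off}(\sigma)\bigr)+\sum_{e\in W(\sigma)}h'(\Delta_e)\ge1\qquad\text{for all }\sigma.$$

All terms are integers, as $\Delta_e$ is a difference of passive states. Put

$$U:=\{e:h'(\Delta_e)\ge1\},\qquad\Sigma:=\{\sigma:h_i(y^{\rm off}(\sigma))\ge1\}.$$

Then $U$ meets $W(\sigma)$ for each $\sigma\notin\Sigma$, and the left hand side of (8) is at least $-1+w(U)+\nu(\Sigma)$.

In case (a), the set $U\cup\bigcup_{\sigma\in\Sigma}W(\sigma)$ is a cover of weight at most $w(U)+\nu(\Sigma)$, and we are done.

In case (b), $h_i(y^{\rm off}(\sigma))$ is a multilinear polynomial of degree at most four in $\sigma$. If it vanishes identically, then $U$ is a cover. Otherwise it is nonzero at the incidence vector of one of its monomials of least degree. This vector lies in $\Sigma$ and has at most four ones, so $\nu(\Sigma)\ge1$. □

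*Proof of Theorem 3.2, part 4.* A configuration has no cycle inside $V_0$. Hence it violates a hypotour inequality by at most one, and Lemma 3.3 applies to the slack of (3).

Let $h$ be half the slack of (5). It is integral on configurations, since all their cuts are even. Consider a configuration containing $P^+$. This path has $C+1$ nodes, so one of its edges $uv$ lies in no $\gamma(T_i)$. Replacing $uv$ by $v_0u$ and $v_0v$ gives a feasible solution with $k+1$ vehicles. It leaves every $x(\delta(T_i))$ unchanged and raises $x(\delta(H))$ by at most two. Thus $h\ge-1$ on the configuration, and Lemma 3.3 applies again. □

## 4 Linear and Semidefinite Formulations

**Theorem 4.1.** *Fix $C\ge3$ and $0\le\theta<1$. There is $c>0$ such that for all sufficiently large multiples $n$ of $C$, every linear or semidefinite lift of a convex set $Q$ with*

$$CVRP_*\subseteq Q\subseteq CVRP_H(\theta)\tag{9}$$

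*has size at least $2^{cn^2}$.*

This covers the hypotour relaxation and its intersection with any selection of capacity, multistar, setbased multistar and pathbin inequalities. There are only $2^{O(n^2)}$ such inequalities, so for all these polytopes the smallest lift has size $2^{\Theta(n^2)}$.

### 4.1 Known results

We use three results from the literature. The first is the factorization theorem [Yan91, GPT13], see also [PP26, Theorem 2.4]. If $Q$ has a lift of size $s$, the points $x_i$ lie in $Q$, and the affine functions $h_j$ are nonnegative on $Q$, then the matrix $(h_j(x_i))$ has positive semidefinite rank at most $s+1$.

For the second, call a set of binary strings *$d$-wise uniform* if any at most $d$ coordinates of a random member are independent and uniform. Let $d_H$ denote the Hamming distance.

**Theorem 4.2** ([PP26, Main Theorem 1 and Example 1.2]). *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $K,K'\subseteq\{0,1\}^q$ be $2d$-wise uniform, with $d\ge1$, and let $0<\eta\le1$. If the matrix $(d_H(b,c)/q-\eta)_{b\in K',\,c\in K}$ is nonnegative, then the square of its positive semidefinite rank is at least $\eta\exp(c_1d\eta^{3/2})/c_2$.*

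The third concerns the eight permutations of $\mathbb Z_m^2$ which send $(i,j)$ to

$$(i\pm2j,\,j),\quad(i\pm(2j+1),\,j),\quad(i,\,j\pm2i),\quad(i,\,j\pm(2i+1)).$$

The sum of their matrices has norm at most $5\sqrt2<8$ on the vectors with sum zero ([GG81], see [HLW06, Theorem 8.2]).

As in [PP26], $K$ will be a linear code and $K'$ a distant coset. We need two additional properties. The code must have length $\Theta(n^2)$ and yet be addressable by a circuit of size $O(n)$. And to reach every $\theta<1$, the coset must remain distant when each variable may take a short list of values.

### 4.2 A code and a coset

Choose a power of two $\ell>8/(1-\theta)$ and put $\alpha:=1/(32\ell)$. Choose $t$ so large that $D:=8^t>256\ell^4$ and $(5\sqrt2/8)^t\le\alpha/2$. Then $r:=\alpha D$ is a positive integer. Let $\mathbb F$ be the field with $D$ elements and let $\Pi$ be the set of polynomials over $\mathbb F$ of degree less than $r$. We write field elements as strings of $3t$ bits, and $d_H$ always counts bits. All these objects depend on $\theta$ only.

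Let $m$ be a power of two, $M:=m^2$ and $N:=DM$. Index the $D$ products of $t$ of the above permutations, with multiplicity, as $\pi_a$ for $a\in\mathbb F$. Define a bipartite multigraph $\Gamma$ on two copies of $\mathbb Z_m^2$ by joining each left vertex $u$ to the right vertex $\pi_a(u)$ by an edge with *label* $a$. It has $N$ edges, and each label occurs once at each vertex.

An assignment of polynomials $p_u\in\Pi$ to the vertices defines a word $c\in\mathbb F^N$ by

$$c_e=p_u(a)+p_v(a)\qquad\text{for the edge $e=uv$ with label }a.$$

These words form a linear code $K$. Its dual is an expander code, and the next proof is the usual distance estimate [SS96].

**Lemma 4.3.** *As sets of binary strings, $K$ and all its cosets are $2d$-wise uniform for $d=\lfloor\alpha^2N/8\rfloor$.*

*Proof.* Let $z\neq0$ be orthogonal to $K$. Let $|z|$ be the number of edges in its support, and let $S$ and $T$ be the sets of their left and right ends. At each vertex the entries of $z$ are orthogonal to the evaluations of all polynomials in $\Pi$. By interpolation, either none or more than $r$ of them are nonzero. Together with the expander mixing lemma this gives

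$$\alpha D\sqrt{|S||T|}\le|z|\le\frac{D|S||T|}M+\frac{\alpha D}2\sqrt{|S||T|}.$$

Hence $\sqrt{|S||T|}\ge\alpha M/2$ and $|z|\ge\alpha^2N/2$. The projection of $K$ to any smaller number of symbols is therefore surjective. This implies the claim for $K$ and its cosets. □

A *list assignment* gives each vertex a set $\Pi_u\subseteq\Pi$ of at most $\ell$ polynomials. It *explains* a word $b$ on the edge $e=uv$ with label $a$ if $b_e=p(a)+p'(a)$ for some $p\in\Pi_u$ and $p'\in\Pi_v$.

**Lemma 4.4.** *There is a coset $K'$ of $K$ such that no list assignment explains a word of $K'$ on $N/4$ or more edges.*

*Proof.* There are at most $(D^r+1)^{2\ell M}\le D^{4r\ell M}=D^{N/8}$ list assignments. A fixed one explains a uniformly random word on each edge independently with probability at most $\ell^2/D$. The probability that some assignment succeeds on $N/4$ edges is thus at most

$$D^{N/8}\,2^N(\ell^2/D)^{N/4}=(256\ell^4/D)^{N/8}<1.$$

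Take a word $b$ for which none succeeds and put $K':=b+K$. Adding a codeword to $b$ corresponds to translating the lists, so all words of $K'$ have the same property. □

### 4.3 The covering problem

We express the choice of lists as a monotone covering condition, as is customary for label cover (cf. [DS04]). Let $W$ consist of the pairs $(u,p)$ of a vertex of $\Gamma$ and a polynomial in $\Pi$, and the pairs $(e,\beta)$ of an edge and a field element. An input $\sigma$ specifies an edge $e=uv$ by its left end $u$ and its label $a$, together with two arbitrary sets $J,J'\subseteq\Pi$. We put

$$W(\sigma):=\{(u,p):p\notin J\}\cup\{(v,p'):p'\notin J'\}\cup\{(e,p(a)+p'(a)):p\in J,\ p'\in J'\}.$$

These sets are nonempty, and each element of $W$ lies in at least one and at most $D4^{|\Pi|}$ of them.

This is a table system of size $O(m)$. Use one $m\times m$ table for each side of $\Gamma$ and each polynomial, and one for each label and each field element, where an edge is addressed by its left end. There are constantly many tables, and $W(\sigma)$ has at most one cell in each. Which tables are met depends only on the constantly many bits of $(a,J,J')$. The vertex $\pi_a(u)$ is computed with $O(\log m)$ gates. The binary coordinates of $u$ and $\pi_a(u)$ are decoded into row and column outputs with $O(m)$ gates.

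For $b\in K'$ define weights by

$$w^b(u,p):=\frac4{\ell M},\qquad w^b(e,\beta):=\frac2N\,d_H(\beta,b_e).$$

**Lemma 4.5.** *For $b\in K'$ every cover $U$ has $w^b(U)\ge1$.*

*Proof.* Suppose $w^b(U)<1$ and put $\Pi_u:=\{p:(u,p)\in U\}$. Fewer than $M/4$ vertices have $|\Pi_u|>\ell$, and they meet fewer than $N/4$ edges. Fewer than $N/2$ edges $e$ have a pair $(e,\beta)\in U$ with $\beta\ne b_e$.

More than $N/4$ edges are of neither kind. For such an edge $e=uv$ consider the input with $J=\Pi_u$ and $J'=\Pi_v$. The cover can meet its set only in $(e,b_e)$, so $b$ is explained on $e$. After emptying the lists with more than $\ell$ entries we obtain a contradiction to Lemma 4.4. □

*Proof of Theorem 4.1.* Put $\nu^b_\sigma:=w^b(W(\sigma))$, so that (a) holds. Both $w^b(W)$ and $\sum_\sigma\nu^b_\sigma$ are bounded independently of $b$ and $m$. Hence Theorem 3.2 applies with a constant $R$, and for every large $n$ we can choose $m=\Theta(n)$. By Lemma 4.5 it yields points $x^b\in CVRP_*\subseteq Q$ for $b\in K'$.

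For $c\in K$ fix polynomials $p_u$ defining $c$. The set $U_c$ of all pairs $(u,p_u)$ and $(e,c_e)$ is a cover. Indeed, it meets the first or second part of $W(\sigma)$ unless $p_u\in J$ and $p_v\in J'$, and then it meets the third. So $F(U_c)$ is completing, and

$$h_c(x):=\theta+|L|-2-x(E_L)+x(F(U_c))$$

is nonnegative on $Q$. Part 2 of Theorem 3.2 gives

$$h_c(x^b)=\theta-1+\frac8\ell+\frac2N\,d_H(b,c)=6t\Bigl(\frac{d_H(b,c)}{3tN}-\eta\Bigr),\qquad\eta:=\frac{1-\theta-8/\ell}{6t}.$$

Here $\eta\in(0,1)$ is a constant, and the strings have $3tN$ bits. By Lemma 4.3 and Theorem 4.2 this matrix has positive semidefinite rank $2^{\Omega(N)}$. Since $N=\Theta(n^2)$, the factorization theorem completes the proof. □

**Remark 4.6.** The conditions $\theta<1$, $C\ge3$ and $CVRP_*\subseteq Q$ are all needed.

1. For $\theta=1$, the polytope given by (1) and the subtour elimination constraints satisfies (9). It has the usual flow formulation of size $O(n^3)$.
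2. For $C=2$ the $k$-tours are the perfect matchings of $V_0$, and the odd set constraints are hypotour inequalities with $|L|=1$. The hypotour relaxation is then the perfect matching polytope [Edm65], which has $2^{O(n)}$ facets.
3. The convex hull of the $k$-tours satisfies all hypotour inequalities and has a linear lift of size at most $2^nn^C$. To see this, send one unit of flow from $\emptyset$ to $V_0$ in the acyclic network whose nodes are the subsets of $V_0$ and whose arcs add one route. Thus a lift of size $2^{o(n^2)}$ can enforce the hypotour inequalities, but only by cutting off points of $CVRP_*$ as well.

## 5 Separation

An instance of Succinct Set Cover is a list $\varphi_1,\dots,\varphi_t$ of 3-DNF formulas whose disjunction is a tautology. One looks for a smallest sublist with the same property. Umans [Uma99] proved that its size is $\Sigma_2^p$-hard to approximate within a fixed power of the input length. In particular, for each fixed $\varepsilon\in(0,1)$ it is $\Sigma_2^p$-hard, given an instance and an integer $g\ge1$, to distinguish an optimum of at most $\varepsilon g$ from one of at least $g$.

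**Theorem 5.1.** *Fix $C\ge3$. Deciding whether a rational point violates a hypotour inequality is $\Sigma_2^p$-complete. For every fixed $0\le\theta<1$ it is $\Sigma_2^p$-hard, given $x\in CVRP_B$ and sets $L,E_L$, to distinguish the following cases:*

1. *some hypotour inequality with these sets $L,E_L$ is violated by more than $\theta$;*
2. *$x\in CVRP_*$.*

*Proof.* A violated inequality exists if there are $L,E_L,F$ violating (3) such that all $k$-tours with $|L|-1$ edges in $E_L$ meet $F$. This shows membership in $\Sigma_2^p$.

For hardness choose $0<\varepsilon<1-\theta$. Take an instance of Succinct Set Cover with variables $\zeta$ and delete all contradictory terms. The inputs of our circuit are $\sigma=(\zeta,q)$ with $q\in\{0,1\}^t$. Each cell forms its own $1\times1$ table:

- for each formula $\varphi_i$ there is a cell $i$ of weight $1/g$, which is selected if and only if $q_i=1$;
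- for each term of $\varphi_i$ there is a cell of weight zero, which is selected if and only if the term is true and $q_i=0$.

Every cell is selected by an input which is easy to find, and every gate depends on at most four bits. No $W(\sigma)$ is empty, because some $\varphi_i$ is true.

An input selects no cell of weight zero exactly if $q_i=1$ for all $i$ with $\varphi_i(\zeta)$ true. Hence a set $I\subseteq\{1,\dots,t\}$ forms a cover together with the cells of weight zero if and only if $\bigvee_{i\in I}\varphi_i$ is a tautology. The minimum weight of a cover is therefore at most $\varepsilon$ or at least one, respectively.

Put $\nu_\sigma=1$ if $\sigma$ has at most four ones and $\nu_\sigma=0$ otherwise. Then (b) holds, and Theorem 3.2 applies with a polynomially bounded $R$. In the first case the resulting point violates (3) by at least $1-\varepsilon>\theta$. In the second case it lies in $CVRP_*$. □

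**Corollary 5.2.** *Fix $C\ge3$ and $0\le\theta<1$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial time routine finds a violated hypotour inequality for every $x\in CVRP_B\setminus CVRP_H(\theta)$, even if it may call an exact CVRP solver at unit cost.*

*Proof.* An NP oracle can simulate the solver and check that the returned set is completing. The routine would then distinguish the two cases of Theorem 5.1 in $\mathrm P^{\mathrm{NP}}$. □

The threshold is again sharp. If $x\in CVRP_B$ violates (3) by one, then $x(F)=0$ and $x(E_L)=|L|-1$, so that $|L|\le C$ by (4). There are polynomially many such pairs $L,E_L$. For each of them one call to an NP oracle decides whether the edges with $x_e=0$ form a completing set.

**Remark 5.3.** Our results concern the full class (3). Like the restcluster criterion of [BH02], the completing sets above exploit the routes which do not visit $L$. We make no claim about the subclass in which $F$ must meet the route through $L$ itself, nor about the relaxation strengthened by the combined hypotour inequalities of [BH02, Section 5.3].

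## References

[ABB+95] P. Augerat, J. M. Belenguer, E. Benavent, A. Corberán, D. Naddef, and G. Rinaldi. Computational results with a branch and cut code for the capacitated vehicle routing problem. Rapport de recherche RR949-M, 1995.

[BH02] U. Blasum and W. Hochstättler. Application of the branch and cut method to the vehicle routing problem. Manuscript, May 2002.

[Dia17] I. Diarrassouba. On the complexity of the separation problem for rounded capacity inequalities. *Discrete Optimization*, 25:86–104, 2017.

[DS04] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254, 2004.

[Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[FD26] Y. Finet and V. Drouin-Touchette. Separating comb inequalities is NP-hard. arXiv:2610.09065, 2026.

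[GG81] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22:407–420, 1981.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[GW25] C. Grüne and L. Wulf. The complexity of blocking all solutions. arXiv:2502.05348, 2025.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

[LLE04] J. Lysgaard, A. N. Letchford, and R. W. Eglese. A new branch-and-cut algorithm for the capacitated vehicle routing problem. *Mathematical Programming*, 100:423–445, 2004.

[LRW14] A. Lodi, T. K. Ralphs, and G. J. Woeginger. Bilevel programming and the separation problem. *Mathematical Programming*, 146:437–458, 2014.

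[LS06] A. N. Letchford and J.-J. Salazar-González. Projection results for vehicle routing. *Mathematical Programming*, 105:251–274, 2006.

[PP26] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[Rot17] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), Article 41, 2017.

[SS96] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

[Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th Symposium on Foundations of Computer Science*, pages 465–474, 1999.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
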